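# ON MONOTONIC REGRESSION WITH SEQUENTIALLY CHOSEN OBSERVATION POINTS

Claude

*Autonomous unpublished manuscript*

Let $m$ be non-decreasing on $[0,1]$ and let $Y_i=m(t_i)+X_i$, where the errors are independent and identically distributed with mean zero. If each $t_i$ may be chosen after the earlier observations are seen, the law of large numbers behind the consistency of the monotone least squares estimator is known to fail.

Here the extent of the failure is determined. We obtain the best asymptotic upper bound, over all sequential plans, for the average of an integrable convex loss at the observation points. For normal errors and squared error it is $2/\pi$ times the error variance. We also find all possible limits of the joint empirical distribution of the errors and the ranks of their observation points, for randomized plans which may depend on the sample size $n$ and which choose among at most $e^{Rn+o(n)}$ prescribed points. These limits are described by noncrossing families of chords which carry at most $R$ units of information across any point.

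*Key words and phrases.* Monotonic regression, sequential design, consistency, law of large numbers, mutual information.

## 1. Summary

Let $m$ be a non-decreasing real function on $[0,1]$. Let $X,X_1,X_2,\dots$ be independent with a common nondegenerate distribution $F$ of mean zero, and let $Y_i=m(t_i)+X_i$. Let $\hat m_n$ be any non-decreasing function minimizing $\sum_{i\le n}[\hat m_n(t_i)-Y_i]^2$. By a *loss* we mean a convex function $\phi\ge0$ on the line with $\phi(0)=0$ and $E\phi(X)<\infty$. Put

$$D_i=\hat m_n(t_i)-m(t_i),\qquad L_n=n^{-1}\sum_{i\le n}\phi(D_i).$$

Arrange $1,\dots,n$ in order of increasing $t_i$, with the smaller index first in case of a tie. Let $r_i$ be the rank of $i$, and let $S_{j,n}=\sum_{r_i\le j}X_i$. Hanson, Pledger and Wright [6, Lemma 2], extending a theorem of Brunk [3], showed that

$$\max_{j\le n}|S_{j,n}|/n\to0\quad\text{a.s.},\tag{1}$$

and based their strong consistency theorem on this fact. Each new index may be inserted anywhere in the existing order, but the places are fixed before any error is seen. The same is true of the unfavorable sequence in their Theorem 2.

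We ask what can happen when each place is chosen with knowledge of the earlier errors, though not of the error about to be placed. How well can the errors be sorted in this way, and how much of the noise can the estimator be made to fit?

The answer rests on the fact that, apart from negligibly many exceptions, each error has only two possible destinations in the final order. Theorems 1 and 2 show that the worst limiting value of $L_n$ is obtained by splitting $F$ into two groups and replacing each by its mean. Theorems 3 and 4 determine the possible limiting arrangements of the errors at every exponential level of precision of the observation points. They give the sharp replacement for (1) and, for constant $m$, the worst loss at each precision (Theorem 5). Theorem 6 shows at which precisions the strong consistency theorem of [6] survives.

Section 2 fixes terminology. Section 3 treats unlimited precision and Section 4 general precision. Each opens with an example and the statements, and the proofs come afterwards.

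The known risk bounds, from Zhang [14] to Baraud [1], concern points fixed in advance, although the estimator is also used after sequential experiments [13]. That bisection defeats uniform laws over intervals is well known; see Littlestone [9] and Rakhlin, Sridharan and Tewari [10]. Kotłowski, Koolen and Malek [8] use it to force linear regret in online monotone prediction. Ben-Eliezer and Yogev [2] study it in a sampling problem, where they also show that limiting the number of available points restores a uniform law. Our Theorem 6 is an analogue of their results. These works show that a failure occurs. We know of no earlier determination of the worst loss or of the possible limits.

Two ideas used below have close precedents. Lemma 2 is related to the observation of Hanneke, Moran, Schefler and Tsubari [5] that monotone functions with finitely many values can be learned online if a list of guesses is allowed. The rule in Lemma 4 is Horstein's feedback scheme [7], generalized by Shayevitz and Feder [12], applied here to pure noise.

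## 2. Preliminaries

Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-fields such that $X_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. We suppose that $\mathcal F_0$ carries a sequence of independent uniform variables for randomization. A sequence is *predictable* if its $i$th term is $\mathcal F_{i-1}$-measurable.

A *plan* specifies, for each $n$, a predictable sequence $t_1,\dots,t_n$ in $[0,1]$. The points may depend on $n$. If they do not, the plan is *open-ended*. For a given $m$, a rule based on the past errors is a rule based on the past observations.

A plan has *precision at most* $R<\infty$ if there are nonrandom finite sets $G_n$ containing $t_1,\dots,t_n$ such that

$$\limsup n^{-1}\log\#G_n\le R.$$

Every plan has precision at most $\infty$. Points fixed in advance have precision $0$.

We use three standard facts about $\hat m_n$; see [11, Chapter 1]. First,

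$$\hat m_n(t_l)=\max_{u\le t_l}\min_{v\ge t_l}\operatorname{Av}\{Y_i:u\le t_i\le v,\ i\le n\}.\tag{2}$$

Thus changing each $Y_i$ by at most $\delta$ changes each fitted value by at most $\delta$.

Second, the residuals are $X_i-D_i$. If $A$ is the set of indices at which $\hat m_n$ takes a given value, then

$$\sum_{i\in A}(X_i-D_i)=0,\qquad\sum_{i\in A,\ t_i\le t}(X_i-D_i)\ge0\quad\text{for all }t.\tag{3}$$

Third, consider the *cumulative sum polygon* through the points $(j/n,S_{j,n}/n)$, where $j$ is $0$ or the last rank in a group of equal $t_i$. If $m$ is constant, $D_i$ is the left-hand slope at $r_i/n$ of the greatest convex minorant of this polygon.

We write $I(X;Z)$ for mutual information, with natural logarithms. If $Z_0$ is independent of $X$, then $I(X;Z_0,B)=I(X;B\mid Z_0)$. For binary $B$ this is at most $\log2$.

Regard $X$ as taking values in $[-\infty,\infty]$, and let $Z$ take values in a compact metric space. The Donsker–Varadhan formula [4, Lemma 1.4.3] says that $I(X;Z)$ is the supremum over continuous $g$ of $Eg(Z,X)-\log E\int e^{g(Z,y)}dF(y)$. By Jensen's inequality,

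$$I(X;Z)\le\sup_gE\tilde g(Z,X),\qquad\tilde g(z,x)=g(z,x)-\log\int e^{g(z,y)}dF(y).\tag{4}$$

It suffices to let $g$ range over a countable dense set.

## 3. The case $R=\infty$

Think of $t$ as a dosage, which an experimenter lowers after a large response and raises after a small one. Fix a number $c$ and start with the interval $[0,1]$. Take $t_i$ to be the midpoint of the current interval. Call $i$ *high* if

$$Y_i>c+(Y_1+\dots+Y_i)/i,$$

and *low* otherwise. Keep the left half of the interval if $i$ is high and the right half if it is low. This *bisection plan* is open-ended, has precision at most $\log2$, and requires no knowledge of $m$.

The plan sorts the errors into two groups. One might expect a cleverer plan to sort them further and so to increase the loss. Theorem 1 shows that none can increase it.

If $0<P(X>c)<1$, let

$$q(c)=P(X\le c)\,\phi(E[X\mid X\le c])+P(X>c)\,\phi(E[X\mid X>c]).$$

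Let $q(c)=0$ otherwise, and put $Q=\sup_cq(c)$.

**THEOREM 1.** *For every plan, every non-decreasing $m$ and every loss,*

$$\limsup_{n\to\infty}L_n\le Q\quad\text{a.s.}$$

**THEOREM 2.** *Let $m$ be continuous. If $P(X=c)=0$ and $0<P(X>c)<1$, the bisection plan gives $\liminf L_n\ge q(c)$ a.s. Hence $Q$ cannot be replaced by a smaller number for any continuous $m$.*

*If $F$ is normal with variance $\sigma^2$ and $\phi(x)=x^2$, then $Q=2\sigma^2/\pi$, and the bisection plan with $c=0$ gives $L_n\to2\sigma^2/\pi$ a.s.*

For squared error, $Q=EX^2-\inf_{a,b}E\min\{(X-a)^2,(X-b)^2\}$. Thus the part of the noise which cannot be fitted is the error of its best two-point approximation.

The proofs use three lemmas.

**LEMMA 1.** *Let $H$ be $F$-integrable. For each $n$ let $\mathcal H_n$ be a finite set of Borel functions with $|h|\le H$. Suppose we are given $e^{o(n)}$ predictable sequences $h_1,\dots,h_n$ with values in $\mathcal H_n$. Then almost surely, uniformly over these sequences,*

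$$n^{-1}\sum_{i\le n}\Big[h_i(X_i)-\int h_i\,dF\Big]\to0.$$

PROOF. First replace each $h$ by $h1\{H\le M\}$. By Azuma's inequality each average then exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-n\varepsilon^2/8M^2)$. Sum over the sequences and apply the Borel–Cantelli lemma. By the strong law, the part removed contributes at most $2E[H(X);H(X)>M]$ in the limit, uniformly over the sequences. Let $M\to\infty$. ∎

For $j=(j_1,\dots,j_K)\in\{1,\dots,n\}^K$ define

$$\begin{aligned}a_i&=\max\big(\{1\}\cup\{k:j_k<i,\ t_{j_k}\le t_i\}\big),\\ b_i&=\min\big(\{K\}\cup\{k:j_k<i,\ t_{j_k}>t_i\}\big).\end{aligned}\tag{5}$$

For each fixed $j$ the sequence $(a_i,b_i)$ is predictable. We say that two pairs $(u,v)$ and $(u',v')$ *cross* if $u<u'<v<v'$ or $u'<u<v'<v$.

**LEMMA 2.** *Divide the indices into $K$ nonempty cells of consecutive ranks, numbered from left to right. Let $c_i$ be the cell of $i$, and let $j_k$ be the smallest index in cell $k$. With this $j$:*

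(i) *$a_i\le c_i\le b_i$;*

(ii) *$c_i\in\{a_i,b_i\}$ unless $i$ is one of $j_1,\dots,j_K$;*

(iii) *no two of the pairs $(a_i,b_i)$ cross.*

PROOF. Suppose $j_k<i$. If $t_{j_k}\le t_i$, then $j_k$ has smaller rank than $i$, so $k\le c_i$. Otherwise $k\ge c_i$. This gives (i).

If $i\ne j_{c_i}$, then $j_{c_i}<i$. So $c_i$ belongs to one of the two sets in (5), and (ii) follows from (i).

For (iii), note that $a_i<k<b_i$ implies $j_k\ge i$. Suppose $a_i<a_l<b_i<b_l$. Since $a_l>1$, we have $i\le j_{a_l}<l$. Since $b_i<K$, we have $l\le j_{b_i}<i$. This is a contradiction. ∎

The next lemma is a form of the error reduction property in [11, Chapter 1].

**LEMMA 3.** *Let $\psi$ be convex, with right derivative $\psi'$, and put $\ell_i(x)=\psi(D_i)+\psi'(D_i)(x-D_i)$. Then*

$$\sum\psi(D_i)\le\sum\ell_i(X_i)\le\sum\psi(X_i).$$

PROOF. On a level set of $\hat m_n$, the quantity $\psi'(D_i)$ is a non-increasing function of $t_i$. Summation by parts and (3) give $\sum\psi'(D_i)(X_i-D_i)\ge0$. The second inequality holds because $\ell_i\le\psi$. ∎

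PROOF OF THEOREM 1. We first note that if $\ell,\ell'\le\phi$ are affine, then

$$E\max\{\ell(X),\ell'(X)\}\le Q.\tag{6}$$

If one of them is almost surely the maximum, the left side is at most $\phi(0)=0$. Otherwise the maximum is one of them on $\{X\le c\}$ and the other on $\{X>c\}$, for some $c$. Conditioning on these events bounds the left side by $q(c)$.

Fix $\varepsilon>0$. Let $\phi_M$ be the supremum of the lines of support of $\phi$ at points of $[-M,M]$. Then $\chi=\phi-\phi_M$ is convex and $0\le\chi(x)\le\phi(x)1\{|x|>M\}$. Choose $M$ so that $E\chi(X)\le\varepsilon$. Choose a finite set $\mathcal A$ of these lines whose maximum $\psi$ satisfies $\phi_M\le\psi+\varepsilon$ everywhere. Let $C\ge1$ bound the absolute values of their slopes.

Let $\bar m$ be a non-decreasing function with finitely many values, say $p$, such that $|m-\bar m|\le\varepsilon/2C$. Let $\bar D_i$ be the errors of estimation of $\bar m$ from the data $\bar m(t_i)+X_i$ at the same points. By (2), $|D_i-\bar D_i|\le\varepsilon/C$. Apply Lemma 3 to $\chi$ and the $D_i$, and to $\psi$ and the $\bar D_i$. This gives

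$$L_n\le2\varepsilon+n^{-1}\sum\chi(X_i)+n^{-1}\sum\ell_i(X_i),\tag{7}$$

where $\ell_i\in\mathcal A$ supports $\psi$ at $\bar D_i$ with slope $\psi'(\bar D_i)$.

On each interval where $\bar m$ is constant, $\bar D_i$ is non-decreasing in the rank of $i$. Hence the indices fall into $K\le p\,\#\mathcal A$ nonempty cells of consecutive ranks, with $\ell_i$ equal to one line $\ell^{(k)}$ throughout cell $k$. By Lemma 2, for all but $K$ indices,

$$\ell_i\le h_i:=\max\{\ell^{(a_i)},\ell^{(b_i)}\}.$$

The exceptions contribute $o(n)$, because $\max_{i\le n}|X_i|/n\to0$ a.s.

The number of possible values of $K$, $j$ and $(\ell^{(1)},\dots,\ell^{(K)})$ is polynomial in $n$. For each fixed value, the sequence $h_i$ is predictable. Lemma 1 and (6) therefore give $\limsup n^{-1}\sum\ell_i(X_i)\le Q$ a.s. By (7), $\limsup L_n\le Q+3\varepsilon$ a.s. ∎

PROOF OF THEOREM 2. The points $t_i$ converge and $m$ is continuous. By the strong law, $i$ is high exactly when $X_i>c+\eta_i$, where $\eta_i\to0$ a.s. Since $c$ is not an atom, the proportion $p_n$ of high indices tends to $P(X>c)$. The averages $x_n^+$ and $x_n^-$ of the errors at high and low indices tend to $E[X\mid X>c]$ and $E[X\mid X\le c]$.

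Every high point lies to the right of every low point. By (3), the average of the $D_i$ is at least $x_n^+$ over the high indices and at most $x_n^-$ over the low ones, while $\sum D_i=\sum X_i$. For large $n$ we have $x_n^-<x_n^+$, and convexity gives

$$L_n\ge(1-p_n)\phi(x_n^-)+p_n\phi(x_n^+)\to q(c).$$

The function $q$ is right-continuous wherever $0<P(X>c)<1$. So excluding atoms does not change its supremum.

For standard normal errors with distribution function $\Phi$,

$$q(c)=\frac{e^{-c^2}}{2\pi\,\Phi(c)[1-\Phi(c)]}.$$

Enclosing the square $[-|c|,|c|]^2$ in a disk of radius $\sqrt2|c|$ gives $[2\Phi(c)-1]^2\le1-e^{-c^2}$. Hence $q(c)\le2/\pi=q(0)$. ∎

## 4. The case of general $R$

Let $\pi_n$ be the empirical distribution of the pairs $(r_i/n,X_i)$, $i\le n$. It records which errors have been put in which part of the order. The sequence $\pi_n$ is almost surely tight.

For example, let $A$ and $A'$ be sets which are independent under $F$ and have probability $\frac12$ each. Bisect according to whether the error lies in $A$ for $n/2$ steps, and then continue in the remaining interval using $A'$. The four quarters of the order are filled with errors from $A,A',A'^c,A^c$. We shall see that no plan can produce the order $A,A',A^c,A'^c$.

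Call a random pair $(U,V)$ with $0\le U\le V\le1$ a *noncrossing chord* if two independent copies of it cross with probability zero. For $0\le R\le\infty$, let $\mathcal P_R$ be the set of distributions of pairs $(W,X)$ which can be realized together with a pair $(U,V)$ so that

(a) $W$ is uniform on $[0,1]$ and $X$ has distribution $F$;

(b) $(U,V)$ is a noncrossing chord independent of $X$, and $W\in\{U,V\}$ a.s.;

(c) $I(X;\,U,V,1\{W>w\})\le R$ for every $w\in(0,1)$.

Thus a chord is selected without reference to the error, which is then sent to one of its two ends. Only the chords passing over $w$ contribute to (c). For $R\ge\log2$ that condition is automatic, so $\mathcal P_R=\mathcal P_\infty$.

In the example, (b) forces each chord to join quarters whose sets are complementary. For the order $A,A',A^c,A'^c$ such chords would cross.

**THEOREM 3.** *Let $0\le R\le\infty$. For any plan of precision at most $R$, almost surely every weak limit point of $\pi_n$ belongs to $\mathcal P_R$.*

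**THEOREM 4.** *For each $\pi\in\mathcal P_R$ there is a plan of precision at most $R$ under which $\pi_n\to\pi$ weakly in probability. There is also one open-ended plan, of unrestricted precision, for which the set of limit points is almost surely all of $\mathcal P_\infty$.*

**COROLLARY.** *For any plan of precision at most $R$,*

$$\limsup_n\ \max_{j\le n}|S_{j,n}|/n\le\beta(R):=\sup\{E(XB):B\in\{0,1\},\ I(X;B)\le R\}\quad\text{a.s.}$$

*No smaller constant has this property.*

The supremum is over all binary variables jointly distributed with $X$. We have $\beta(0)=0$, which recovers (1), and $\beta(R)=EX^+$ for $R\ge\log2$.

For $\pi\in\mathcal P_\infty$ put $s_\pi(w)=E[X;W\le w]$. Let $\underline s_\pi$ be its greatest convex minorant, and let $d_\pi$ be the derivative of $\underline s_\pi$.

**THEOREM 5.** *Let $m$ be constant. For any loss and any plan of precision at most $R$,*

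$$\limsup L_n\le\Lambda(R):=\sup_{\pi\in\mathcal P_R}\int_0^1\phi(d_\pi(w))\,dw\quad\text{a.s.},$$

*and no smaller constant has this property. If $F$ is normal with variance $\sigma^2$ and $\phi(x)=x^2$, there are absolute constants $C_1,C_2>0$ such that*

$$C_1\sigma^2R\log(1/R)\le\Lambda(R)\le C_2\sigma^2R\log(1/R),\qquad0<R\le\tfrac12.$$

Let $N_n(A)$ be the number of $i\le n$ with $t_i\in A$. The condition used in [6] for strong consistency is

$$\liminf N_n(A)/n>0\quad\text{for every nondegenerate interval }A\subset[0,1].\tag{8}$$

**THEOREM 6.** (i) *Under a plan of precision $0$, $L_n\to0$ a.s. for every loss. If also $m$ is continuous and (8) holds a.s., then almost surely $\hat m_n\to m$ uniformly on compact subsets of $(0,1)$.*

(ii) *For each $R>0$ there is an open-ended plan of precision at most $R$, satisfying (8), with the following property. For every continuous $m$, almost surely $\liminf\hat m_n(t)>m(t)$ throughout some open interval.*

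PROOF OF THEOREM 3. Take $K=\lceil\sqrt n\,\rceil$ and $c_i=\lceil Kr_i/n\rceil$ in Lemma 2. Let $\rho_n$ be the empirical distribution of

$$(a_i/K,\ b_i/K,\ r_i/n,\ X_i),\qquad i\le n,$$

on the compact space $[0,1]^3\times[-\infty,\infty]$. Every limit point of $\pi_n$ is a marginal of a limit point of $\rho_n$. We show that, outside one null set, every such limit $(U,V,W,X)$ satisfies (a)–(c).

Clearly $W$ is uniform and $U\le V$. For all but $K$ indices, $r_i/n$ is within $1/K$ of $a_i/K$ or $b_i/K$. Hence $W\in\{U,V\}$. Crossing is an open condition and has $\rho_n\times\rho_n$ measure zero. Hence $(U,V)$ is noncrossing.

There are $n^K=e^{o(n)}$ possible vectors $j$ in (5). Apply Lemma 1 to $h_i(x)=g(a_i/K,b_i/K,x)$, for $g$ in a countable dense set of continuous functions. It gives

$$Eg(U,V,X)=E\int g(U,V,y)\,dF(y).$$

So $X$ has distribution $F$ and is independent of $(U,V)$.

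It remains to prove (c) when $R<\infty$. For fixed $j$, $\theta\in G_n$ and $l\in\{0,\dots,n\}$, put

$$Z_i=\big(a_i/K,\ b_i/K,\ 1\{t_i>\theta,\text{ or }t_i=\theta\text{ and }i>l\}\big).$$

This sequence is predictable. For continuous $g$, with $\tilde g$ as in (4), it follows that $E\exp\sum_i\tilde g(Z_i,X_i)=1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $n$ and all choices of $j,\theta,l$,

$$\sum_{i\le n}\tilde g(Z_i,X_i)\le\log\big[n^{K+2}(n+1)\,\#G_n\big].$$

This holds simultaneously for a countable dense set of $g$, with the threshold for $n$ depending on $g$.

For every $w$, some choice of $\theta$ and $l$ makes the last coordinate of $Z_i$ equal to $1\{r_i/n>w\}$ for all $i$. Since $P(W=w)=0$, we may divide by $n$ and pass to the limit. We obtain $E\tilde g(Z,X)\le R$ for $Z=(U,V,1\{W>w\})$, and (4) gives (c). ∎

For the converse we need to carry out one split without using more room than its information requires. We write $|J|$ for the length of an interval.

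**LEMMA 4.** *Let $B$ be a binary variable jointly distributed with $X$, and let $\delta>0$. For each $k$ there is a randomized sequential rule which chooses $k$ points of $[0,1]$ and afterwards an open interval $J\subset(0,1)$ containing none of them, with the following properties. Put $B_i=0$ if $t_i$ is to the left of $J$ and $B_i=1$ otherwise. As $k\to\infty$, the empirical distribution of the $(B_i,X_i)$ tends in probability to the distribution of $(B,X)$, and*

$$P\big\{|J|\ge e^{-k[I(X;B)+\delta]}\big\}\to1.$$

PROOF. If $B$ is constant, put all the points at the appropriate end of $[0,1]$ and take $J=(0,1)$. Otherwise, for $b=0,1$, let $p_b=P(B=b)$ and $\lambda_b(x)=P(B=b\mid X=x)/p_b$. Then $p_0\lambda_0+p_1\lambda_1=1$ and $\int\lambda_b\,dF=1$.

We describe one round of $N$ steps. Start with $f_0=1$ on $(0,1)$. Given the probability density $f_{i-1}$, let $t_i$ be the least point with $\int_0^{t_i}f_{i-1}=p_1$, and set

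$$f_i(\theta)=\begin{cases}f_{i-1}(\theta)\lambda_1(X_i),&\theta<t_i,\\ f_{i-1}(\theta)\lambda_0(X_i),&\theta\ge t_i.\end{cases}$$

This is again a probability density. After $N$ steps draw $\Theta$ from $f_N$. Let $J$ be the component of $(0,1)\setminus\{t_1,\dots,t_N\}$ containing $\Theta$. Thus $B_i=1\{\Theta<t_i\}$.

For each $\theta$ the sequence $f_i(\theta)$ is a martingale. So the conditional density of $\Theta$ given $X_1,\dots,X_i$ is $f_i$, and

$$P(B_i=1\mid X_1,\dots,X_i)=p_1\lambda_1(X_i).$$

Each $(B_i,X_i)$ therefore has the distribution of $(B,X)$. In particular,

$$E\log f_N(\Theta)=\sum_{i\le N}E\log\lambda_{B_i}(X_i)=N\,I(X;B).$$

The density $f_N$ is constant on each of the at most $N+1$ components. Hence $f_N(\Theta)|J|$ is the conditional probability of the component selected. The expectation of its negative logarithm is an average entropy, at most $\log(N+1)$. If $N$ is fixed large enough, it follows that

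$$E(-\log|J|)\le N\,I(X;B)+\log(N+1)<N[I(X;B)+\delta].$$

Now perform $\lfloor k/N\rfloor$ rounds, each rescaled to the interval left by the preceding one. Put the remaining points at $0$. Later rounds do not change the $B_i$ of earlier ones. Before rescaling, the rounds are independent and identically distributed. Both assertions follow from the law of large numbers. ∎

PROOF OF THEOREM 4. Since $\mathcal P_\infty=\mathcal P_{\log2}$, we may suppose $R<\infty$. Let $(U,V,W,X)$ satisfy (a)–(c). Fix $K$ and write $\bar u=\max\{1,\lceil Ku\rceil\}$.

Let $p_{ab}=P(\bar U=a,\bar V=b)$. We consider only pairs $(a,b)$ with $p_{ab}>0$. No two of them cross. Choose integers $n_{ab}$ with sum $n$ such that $n_{ab}/n\to p_{ab}$.

For $a<b$, let $(B_{ab},X)$ have the conditional distribution of $(1\{\bar W=b\},X)$ given $\bar U=a$, $\bar V=b$. By (b) its second marginal is $F$. Put $I_{ab}=I(X;B_{ab})$. Given this pair $(a,b)$, the indicator of $\{W>k/K\}$ is $B_{ab}$ if $a\le k<b$, and is constant otherwise. Thus for $1\le k<K$,

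$$\sum_{a\le k<b}p_{ab}I_{ab}=I\big(X;\bar U,\bar V,1\{W>k/K\}\big)\le R.\tag{9}$$

We shall give each observation a label in $\{1,\dots,K\}$. We treat the pairs with $a<b$ in non-increasing order of $b-a$. Throughout we keep open intervals $J_1,\dots,J_K$, all initially $(0,1)$, with two properties.

(A) Points with label at most $k$ lie to the left of $J_k$, and the other points lie to its right.

(B) $J_{k-1}$ either equals $J_k$ or lies to its left. They are equal unless $k$ is an end of a pair already treated.

Suppose $(a,b)$ is the next pair. No earlier pair has an end strictly between $a$ and $b$, for it would either cross $(a,b)$ or be shorter. So $J_a,\dots,J_{b-1}$ are one interval $J$. Divide $J$ into thirds and proceed as follows.

Each $J_k$ equal to $J$ with $k<a$ is replaced by the left third. Each $J_k$ equal to $J$ with $k\ge b$ is replaced by the right third. In the middle third, take $n_{ab}$ observations by Lemma 4, with $B=B_{ab}$ and $\delta=1/K$. Replace $J_a,\dots,J_{b-1}$ by the interval which the lemma supplies. Label the new points $a$ or $b$ according as they lie to its left or right. These operations preserve (A) and (B).

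When all such pairs have been treated, replace $J_k$ by the $k$th of its $K$ equal open parts. The intervals are now disjoint and in order. For each pair $(a,a)$, take $n_{aa}$ observations with label $a$ at the left end of $J_a$. Property (A) still holds.

By Lemma 4 and (9), with probability tending to one, every $k$ satisfies

$$|J_k|\ge K^{-1}3^{-K^2}\exp\Big\{-\sum_{a\le k<b}n_{ab}(I_{ab}+1/K)\Big\}\ge\Delta_n:=e^{-n(R+2/K)}.$$

The actual plan makes all these calculations, but takes each observation at the calculated point rounded down to a multiple of $\Delta_n$. It chooses among at most $1+e^{n(R+2/K)}$ points. On the event just displayed, points with different labels remain strictly ordered after rounding.

By Lemma 4, the empirical distribution of label and error tends in probability to the distribution of $(\bar W,X)$. In particular each label has limiting frequency $1/K$. So the observations with label $k$ satisfy $|r_i/n-k/K|\le1/K+o_P(1)$, uniformly. If $d$ is the bounded Lipschitz distance, it follows that

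$$P\{d(\pi_n,\pi)>3/K\}\to0.$$

Letting $K$ tend to infinity sufficiently slowly with $n$ proves the first assertion.

For the second, let $\pi^{(1)},\pi^{(2)},\dots$ repeat each member of a countable dense subset of $\mathcal P_\infty$ infinitely often. Perform the corresponding experiments in succession, using fresh observations. Choose their sizes so that $n_k\ge k(n_1+\dots+n_{k-1})$, and so that the $k$th experiment misses $\pi^{(k)}$ by more than $1/k$ with probability at most $2^{-k}$. Including the earlier observations changes its empirical distribution by $O(1/k)$. By the Borel–Cantelli lemma the set of limit points almost surely contains the dense subset. That set is closed, and by Theorem 3 it is contained in $\mathcal P_\infty$. ∎

PROOF OF THE COROLLARY. Put $s_n(w)=S_{\lfloor nw\rfloor,n}/n$. By the strong law, the second marginals of the $\pi_n$ are almost surely uniformly integrable. Suppose $\pi_n\to\pi$ along a subsequence. Then the integrals of $x^+$ and of $x^-$ over $[0,w]\times\mathbb R$ converge for each $w$. They are monotone in $w$ and have continuous limits. Therefore

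$$s_n\to s_\pi\quad\text{uniformly along that subsequence.}\tag{10}$$

For $\pi\in\mathcal P_R$, taking $B$ to be $1\{W>w\}$ or its complement shows that $|s_\pi(w)|\le\beta(R)$. Theorem 3 gives the bound.

Conversely, suppose $I(X;B)\le R$ and $P(B=1)=p$. Let $T$ be uniform and independent of $(B,X)$. Put $U=(1-p)T$ and $V=1-pT$, and let $W$ be $U$ or $V$ according as $B$ is $0$ or $1$. This defines a member $\pi$ of $\mathcal P_R$ with $s_\pi(1-p)=-E(XB)$. Under the plan of Theorem 4, $\pi_n\to\pi$ a.s. along some subsequence, and (10) applies. ∎

PROOF OF THEOREM 5. We first dispose of ties. In a group of equal points with first index $l$, the partial sums in order of rank have the form

$$X_l+\sum_{l<i\le k}X_i1\{t_i=t_l\}.$$

By Lemma 1 these are almost surely $o(n)$, uniformly in $l$ and $k$. Thus the cumulative sum polygon differs uniformly from $s_n$ by $o(1)$.

Suppose $\pi_n\to\pi$ along a subsequence. By (10) the greatest convex minorants of the polygons converge uniformly to $\underline s_\pi$. Their slopes therefore converge almost everywhere to $d_\pi$. Lemma 3, applied to $(\phi-M)^+$, gives

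$$\limsup n^{-1}\sum(\phi(D_i)-M)^+\le E(\phi(X)-M)^+,$$

which is the uniform integrability needed to conclude that $L_n\to\int\phi(d_\pi)$ along the subsequence. The first assertion now follows from Theorems 3 and 4.

For normal errors we may take $\sigma=1$. Let $\pi\in\mathcal P_R$, and consider the relative entropy, with respect to $F$, of the distribution of $X$ given $W\le w$. It is at least half the square of the mean of that distribution. It is at most $\log(1/w)$, since the density is at most $1/w$. By (c) it is also at most $R/w$. Hence

$$s_\pi(w)\ge-\big[2w\min\{R,\ w\log(1/w)\}\big]^{1/2}.$$

The right side is convex, being minus a geometric mean of nonnegative concave functions. So it bounds $\underline s_\pi$ from below. Since $d_\pi(w)\ge\underline s_\pi(w)/w$,

$$\int_0^1(d_\pi^-)^2\le2\int_0^1\min\{R/w,\ \log(1/w)\}\,dw\le2R[1+2\log(1/R)].$$

Replacing $(W,X)$ by $(1-W,-X)$ gives the same bound for $d_\pi^+$. This proves the upper estimate.

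For the lower estimate let $N=\lfloor\log_2(1/R)\rfloor$. For $1\le k\le N$, let $A_k=(2^{-k},2^{1-k}]$, let $w_k$ be its midpoint, and put $\varepsilon_k=(2^kR)^{1/2}\le1$. Let $T$ be uniform and independent of $X$.

If $T\le2^{-N}$, put $U=V=W=T$. If $T\in A_k$, let $U\le V$ be $T$ and its reflection in $w_k$, taken in order. In that case let $W=V$ with conditional probability $(1+\varepsilon_k\operatorname{sgn}X)/2$, and let $W=U$ otherwise.

Conditions (a) and (b) hold. Only chords in $A_k$ can pass over a point of $A_k$, and the choice of an end of such a chord has information at most $\varepsilon_k^2$ about $X$. So the information in (c) is at most $2^{-k}\varepsilon_k^2=R$.

We have $s_\pi(w_k)=-2^{-k-1}\varepsilon_kE|X|$ and $w_k=3\cdot2^{-k-1}$. By convexity, $\underline s_\pi(w)/w\le-\varepsilon_kE|X|/3$ on the left half of $A_k$. Hardy's inequality now gives

$$\int_0^1d_\pi^2\ge\frac14\int_0^1\Big(\frac{\underline s_\pi(w)}w\Big)^2dw\ge\frac{NR\,(E|X|)^2}{72}.\qquad∎$$

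PROOF OF THEOREM 6. (i) In (7) each line satisfies $\ell_i(0)\le0$, and the lines are constant on a bounded number $K$ of cells. Hence $\sum\ell_i(X_i)\le2KC\max_j|S_{j,n}|$. This is $o(n)$ by the Corollary, so $L_n\to0$.

Now let $m$ be continuous, take $\phi(x)=|x|$, and fix $0<a<b<1$ and $\varepsilon>0$. Choose $\eta<\min(a,1-b)$ so that $m$ varies by at most $\varepsilon$ on intervals of length $\eta$. Divide $[0,1]$ into finitely many nondegenerate intervals $A$ of length at most $\eta/2$.

If $|\hat m_n(t)-m(t)|>2\varepsilon$ for some $t\in[a,b]$, monotonicity gives $|\hat m_n-m|>\varepsilon$ throughout one of these intervals. Then $L_n\ge\varepsilon\min_AN_n(A)/n$. By (8) this is impossible for large $n$.

(ii) Choose an integer $p\ge2$ with $(\log2)/p\le R$. Choose $c$ as in Theorem 2, and put $\gamma=E[X;X>c]>0$. At times divisible by $p$, follow the bisection plan started from $[\frac14,\frac34]$, using only the observations at those times. At other times follow a fixed equidistributed sequence. This plan has precision at most $R$ and satisfies (8).

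Let $\theta$ be the limit of the bisection points, and let $t_l>\theta$ be an observation point. For $v\ge t_l$, the interval $(\theta,v]$ contains no low points and all high points outside a finite set which does not depend on $v$. The errors at the fixed points in this interval sum to $o(n)$, uniformly, by Lemma 1. So, as in the proof of Theorem 2, the sum of all errors in $(\theta,v]$ is $n\gamma/p+o(n)$, uniformly in $v\ge t_l$. By (2),

$$\liminf\hat m_n(t_l)\ge m(\theta)+\gamma/p.$$

The observation points are dense, so the same bound holds at every $t>\theta$. It exceeds $m(t)$ when $t$ is close enough to $\theta$. ∎

## 5. Concluding remarks

Theorem 1 belongs to one dimension. With two or more coordinates, the observation points can be placed in advance on an antichain. The estimator then reproduces the data and $L_n\to E\phi(X)$.

In [6] the error distribution may vary with $t$. We have assumed that it does not, and have not determined the limits without this assumption.

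Several questions remain for $0<R<\log2$. We have found the order of $\Lambda(R)$ for normal errors as $R\to0$, but not whether $\Lambda(R)/[R\log(1/R)]$ has a limit. We have not found the worst loss when $m$ is not constant. Finally, the plans of Theorem 4 may spend their precision early in the experiment, whereas an open-ended plan must respect the bound at every sample size. Which members of $\mathcal P_R$ can it approach?

## REFERENCES

[1] BARAUD, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082.

[2] BEN-ELIEZER, O. and YOGEV, E. (2020). The adversarial robustness of sampling. *Proc. 39th ACM Symp. Principles of Database Systems* 49–62.

[3] BRUNK, H. D. (1958). On the estimation of parameters restricted by inequalities. *Ann. Math. Statist.* **29** 437–454.

[4] DUPUIS, P. and ELLIS, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, New York.

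[5] HANNEKE, S., MORAN, S., SCHEFLER, H. and TSUBARI, I. (2025). Private list learnability vs. online list learnability. *Proc. 38th Conf. Learning Theory.*

[6] HANSON, D. L., PLEDGER, G. and WRIGHT, F. T. (1973). On consistency in monotonic regression. *Ann. Statist.* **1** 401–421.

[7] HORSTEIN, M. (1963). Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory* **9** 136–143.

[8] KOTŁOWSKI, W., KOOLEN, W. M. and MALEK, A. (2016). Online isotonic regression. *Proc. 29th Conf. Learning Theory.* arXiv:1603.04190.

[9] LITTLESTONE, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2** 285–318.

[10] RAKHLIN, A., SRIDHARAN, K. and TEWARI, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161** 111–153.

[11] ROBERTSON, T., WRIGHT, F. T. and DYKSTRA, R. L. (1988). *Order Restricted Statistical Inference.* Wiley, Chichester.

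[12] SHAYEVITZ, O. and FEDER, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory* **57** 1186–1222.

[13] STYLIANOU, M. and FLOURNOY, N. (2002). Dose finding using the biased coin up-and-down design and isotonic regression. *Biometrics* **58** 171–177.

[14] ZHANG, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30** 528–555.
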